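\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\St}{\mathrm{St}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\grad}{\operatorname{grad}}

\title{Leverage Scores and the Cost of Block Splitting\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Curvilinear Gradient Descent (SCGD), proposed by Jiang, Shi and Tan, optimizes over $n\times p$ matrices with orthonormal columns by rotating uniformly random blocks of $m$ rows. Known guarantees for such methods spend on the order of $n^2/m^2$ block updates to match one full gradient step, however small $p$ is. We show that the cost is governed by the leverage scores of the iterate, and that in the worst case no update rule can improve on $n^2/m^2$ while the blocks are uniform. We then give an exactly feasible method that samples rows by leverage. For an $L$-smooth objective with gradient bounded by $L$ and initial gap $\Delta$, it reaches an $\varepsilon$-stationary point with $\cO(npL\Delta/\varepsilon^2)$ plane rotations, in place of $\cO(n^2L\Delta/\varepsilon^2)$. It reads the gradient only in the rows that it samples, and it needs no incoherence assumption. The factor $np$ is optimal up to $\log n$. With blocks of size $2p$, the number of gradient rows read is optimal among zero-respecting methods.
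\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifolds, Cayley transform, Coordinate descent, Leverage scores, Lower bounds

\noindent\textbf{MSC codes:} 65K05, 90C06, 90C26

\section{Introduction}
This paper concerns the problem
\[
\min_{X\in\St(n,p)}f(X),\qquad \St(n,p)=\{X\in\R^{n\times p}:X^\T X=I_p\},
\]
where $f$ is smooth and possibly nonconvex. Eigenvalue problems and Procrustes problems have this form, often with $p$ much smaller than $n$.

The Curvilinear Gradient Descent (CGD) method of Wen and Yin \cite{WY} forms the skew-symmetric matrix $W=GX^\T-XG^\T$, where $G=\nabla f(X)$, and sets
\[
X^+=\big(I+\tfrac\eta2W\big)^{-1}\big(I-\tfrac\eta2W\big)X.
\]
Jiang, Shi and Tan \cite{JST} interpret this update as Riemannian mirror descent and derive a stochastic version, SCGD. It splits the rows uniformly at random into $K$ blocks of size $m=n/K$ and keeps only the entries of $W$ inside the blocks. Their stochastic convergence theorem has rates $\cO(T^{-1/2})$ in the nonconvex case and $\cO(T^{-1/3})$ in the geodesically convex case. Although SCGD is motivated by large $p$, their experiments use $p=10$, and there it is run with a step size ten times that of CGD.

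We ask how many block updates are worth one full step, and what determines this number. Two counts suggest different answers. A block sees about $m^2$ of the $n^2$ entries of $W$, which suggests $n^2/m^2$ updates. The manifold has dimension less than $np$, which suggests $np/m^2$.

The analyses of row rotations that we know of follow the first count. Methods that rotate two or a few rows at a time were studied by Shalit and Chechik \cite{SC}, Yuan \cite{Yuan}, Han, Jawanpuria and Mishra \cite{HJM}, and recently Xu \cite{Xu}. The closest result to ours is due to Han, Poirion and Takeda \cite[Theorem 5.7]{HPT}. They prove that $\cO((n^2/m^2)L\Delta/\varepsilon^2)$ updates of a uniformly random block suffice to reach gradient norm $\varepsilon$, and they note that the total work matches that of a full gradient method when $p$ is proportional to $n$. Methods that update a few columns \cite{GH,CWYS} modify all $n$ rows in every update, and sketched landing methods \cite{GMA} give up feasibility.

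A saving from $n^2$ to about $np$ is known for a related sampling problem, the mixing of $p$ columns of Kac's walk \cite{PSV}; see also \cite{CQSYZ}. There the rotations are random and keep all rows small. An objective function can force a few rows to be large, and this is the difficulty that we have to handle.

We borrow several ideas. Sampling coordinates according to their smoothness goes back to Nesterov \cite{Nes}. Necoara, Nesterov and Glineur \cite{NNG} showed that pair updates under a linear coupling constraint cost a factor $n$ rather than $n^2$. Our second-moment computations are in the style of \cite{RT}, and leverage sampling is standard in numerical linear algebra \cite{DMM}.

The results are the following.
\begin{itemize}
\item An iteration of SCGD loses a factor $\cO(1+K\mu)$ against the usual guarantee for CGD, where $\mu$ is essentially the largest leverage score (Theorem \ref{thm:scgd}). An explicit mirror map, computed in $\cO(np)$ operations, reduces this factor to $\cO(1+p/m)$ for every objective.
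\item Our main result needs neither a change of basis nor the full gradient. Sampling rows by leverage, with an occasional rank-two correction, reaches gradient norm $\varepsilon$ using $\cO(npL\Delta/\varepsilon^2)$ plane rotations and $\cO((np/m)L\Delta/\varepsilon^2)$ gradient rows, for every even $m\le2p$ (Theorem \ref{thm:main}). Both counts improve on \cite{HPT} by a factor $n/p$.
\item With uniform blocks, the dependence on leverage cannot be removed by any update rule, even one that knows the solution (Theorem \ref{thm:uniform}). With arbitrary blocks, $\Omega(np/\log n)$ plane rotations are needed for constant accuracy, and zero-respecting methods need $\Omega(nL\Delta/\varepsilon^2)$ gradient rows (Theorem \ref{thm:lower}).
\end{itemize}

\textbf{Outline of this paper.} Section \ref{sec:pre} fixes notation. Section \ref{sec:algo} states the algorithms and theorems, and Section \ref{sec:proof} proves them. Section \ref{sec:test} applies them to the two test problems of \cite{JST}. Section \ref{sec:con} lists what remains open.

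\section{Notation and Theoretical Background}\label{sec:pre}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_\op$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. Let $[n]=\{1,\dots,n\}$. The function $f$ is differentiable on $\R^{n\times p}$, its minimum on $\St(n,p)$ is $f^*$, and $\Delta=f(X_0)-f^*$.

At a point $X\in\St(n,p)$, put $G=\nabla f(X)$ and $W=GX^\T-XG^\T$. The rows of $X$, $G$ and $W$ are $x_i$, $g_i$ and $W_i$. The entry $W_{ij}=\langle g_i,x_j\rangle-\langle x_i,g_j\rangle$ depends only on rows $i$ and $j$ of $X$ and $G$. In the canonical metric the Riemannian gradient is $\grad f(X)=WX$ \cite{WY}. Its squared norm is therefore
\[
\gamma(X):=\|\grad f(X)\|_X^2=\langle G,WX\rangle=\tfrac12\|W\|^2 .
\]

\begin{definition}
The leverage scores of $X\in\St(n,p)$ are $\ell_i=|x_i|^2$. They lie in $[0,1]$ and sum to $p$.
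\end{definition}

We measure work in two units. A \emph{gradient row} is one evaluation of some $g_i$ at the current iterate. A \emph{plane rotation} is a Givens rotation of two rows, which takes $\cO(p)$ operations. Any rotation of $m$ rows is a product of $m(m-1)/2$ plane rotations, and we charge it that amount.

\section{Block Splitting: Algorithms and Convergence Theorems}\label{sec:algo}

\subsection{Motivation and Algorithm Framework}
Rotating rows $i$ and $j$ through a small angle $\theta$ moves $X$ by about $|\theta|\sqrt{\ell_i+\ell_j}$. Light rows can therefore be turned through large angles, while heavy rows need small angles and frequent visits. The framework below chooses the step size accordingly. It uses two assumptions with a common constant $L$.

\begin{assumption}[Bounded gradient]\label{asp:grad}
If $X\in\St(n,p)$ and $f(X)\le f(X_0)$, then $\|\nabla f(X)\|_\op\le L$.
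\end{assumption}

\begin{assumption}[Smoothness along $k$ rows]\label{asp:smooth}
If $X,Y\in\St(n,p)$ differ in at most $k$ rows and $f(X)\le f(X_0)$, then
\[
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2 .
\]
\end{assumption}

Unless stated otherwise we take $k=n$, which is ordinary smoothness. Let
\[
Z=[\,X,\ G/L\,]\in\R^{n\times2p},\qquad \omega_i=|z_i|^2=\ell_i+|g_i|^2/L^2,
\]
where $z_i$ is the $i$th row of $Z$. Assumption \ref{asp:grad} gives $\|Z\|_\op^2\le2$, $\omega_i\le2$ and $\sum_i\omega_i\le2p$. Since $W_i=g_iX^\T-x_iG^\T$, and $|W_i|^2\le\gamma$ by skew-symmetry, we also have
\begin{equation}\label{eq:rows}
|g_i|\le|W_i|+L\sqrt{\ell_i},\qquad \ell_i\le\omega_i\le3\ell_i+2\gamma/L^2 .
\end{equation}

\begin{algorithm}[!htb]
\caption{Curvilinear descent along random directions}\label{alg:frame}
\begin{algorithmic}
\STATE \textbf{Input:} $X_0\in\St(n,p)$, the constant $L$, a rule for drawing directions
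\FOR{$t=0,1,2,\dots$}
\STATE At $X=X_t$, draw a skew-symmetric matrix $\Theta\in\R^{n\times n}$
\STATE $\eta=\langle W,\Theta\rangle/(4L\|\Theta Z\|^2)$, with $\eta=0$ if $\Theta Z=0$
\STATE $X_{t+1}=(I+\frac\eta2\Theta)^{-1}(I-\frac\eta2\Theta)X_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All iterates of Algorithm \ref{alg:frame} are feasible. If $\Theta$ is supported on $S\times S$, then the step uses only the rows of $X$ and $G$ in $S$, and it changes only those rows of $X$. We write $\E_t$ for expectation conditional on the past up to $X_t$.

\begin{definition}
A method has slowdown $\rho$ if, for every $t$, we have $f(X_{t+1})\le f(X_t)$ and
\[
f(X_t)-\E_tf(X_{t+1})\ge\frac{\gamma(X_t)}{\rho L}.
\]
\end{definition}

CGD is the choice $\Theta=W$, and it has constant slowdown by Lemma \ref{lem:step} below.\begin{proposition}\label{prop:rates}
Let $T_\varepsilon=\inf\{t:\gamma(X_t)\le\varepsilon^2\}$. A method with slowdown $\rho$ satisfies the following.
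\begin{enumerate}
\item (Nonconvex case) $\sum_{t\ge0}\E\gamma(X_t)\le\rho L\Delta$, and $\E T_\varepsilon\le\rho L\Delta/\varepsilon^2$.
\item (Geodesically convex case) If $f$ is geodesically convex on a geodesically convex set of diameter $D$ that contains the iterates and a minimizer, then $\E f(X_T)-f^*\le\rho LD^2/T$.
\item (Gradient dominated case) If $\gamma\ge2\lambda(f-f^*)$ on $\{f\le f(X_0)\}$, then $\E f(X_T)-f^*\le e^{-2\lambda T/(\rho L)}\Delta$.
\end{enumerate}
\end{proposition}

\subsection{Uniform Partitions and a Balancing Mirror Map}
In this subsection $n=Km$ with $K,m\ge2$.

\begin{example}[SCGD]\label{ex:scgd}
Draw a uniformly random partition of $[n]$ into $K$ blocks of size $m$. Let $\Theta=\hat W$ agree with $W$ inside the blocks and vanish elsewhere. This is the direction of \cite{JST}.
\end{example}

For orthogonal $U$, the map $\varphi(X)=UX$ is an isometry of $\St(n,p)$, so it can serve as a mirror map in the sense of \cite{JST}. It leaves CGD unchanged but alters SCGD.

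\begin{example}[Balanced SCGD]\label{ex:bal}
Choose an orthogonal $U$ such that all rows of $UZ$ have the same norm. Take one SCGD step for $f\circ\varphi^{-1}$ at $UX$, and map the result back by $U^\T$.
\end{example}

Such a $U$ is a product of at most $n-1$ plane rotations, by the construction of Bendel and Mickey \cite{BM}. As long as the squared row norms are unequal, pick one row above their mean and one below it. A rotation through $\pi/2$ exchanges the two norms, so some intermediate angle brings the first row to the mean. This angle is found from a quadratic equation, and that row is never picked again. The total cost is $\cO(np)$ operations.

\begin{theorem}[Convergence of SCGD]\label{thm:scgd}
Let Assumptions \ref{asp:grad} and \ref{asp:smooth} hold.
\begin{enumerate}
\item Example \ref{ex:scgd} never increases $f$. With $\mu_t=\max_i\omega_i(X_t)$, it satisfies
\begin{equation}\label{eq:scgd}
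f(X_t)-\E_tf(X_{t+1})\ge\frac{\gamma(X_t)}{16L(1+K\mu_t)} .
\end{equation}
\item Example \ref{ex:bal} has slowdown $16(1+2p/m)$.
\end{enumerate}
\end{theorem}

Since $\mu_t\le2$, both methods converge at rate $\cO(1/T)$. When the rows of $Z$ have comparable norms and $m\ge p$, block splitting loses only a constant factor, however many blocks there are.

\subsection{Leverage Sampling}
Balancing uses the whole gradient and mixes all the rows. We now obtain the same saving by local operations in the original coordinates. Fix an even block size $m=2s$ with $1\le s\le p$, and put
\[
v_i=\omega_i+\frac pn\le3,\qquad C_{ij}=\frac{W_{ij}}{v_i+v_j}.
\]
The matrix $C$ is skew-symmetric, and only the sampled entries are computed.

\begin{definition}[Block direction]
Given positive weights $w_1,\dots,w_n$, draw $s$ indices with probabilities proportional to $w_i$ and $s$ indices uniformly, all independently. Let $\xi_i$ and $\zeta_i$ count the occurrences of $i$ in the first and second sample. The block direction is
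\[
\Theta_{ij}=(\xi_i\zeta_j+\zeta_i\xi_j)\,C_{ij}.
\]
\end{definition}

This direction involves at most $m$ rows. We use the \emph{leverage weights}
\begin{equation}\label{eq:weights}
w_i=\ell_i+p/n,
\end{equation}
which require no gradient information and change only in the rows that are rotated.

These weights undersample a light row that has a large gradient. We call row $i$ \emph{overloaded} if $|g_i|^2>4L^2(\ell_i+p/n)$. Such a row may need more mass than a small block can supply, so we let it draw on a larger set of helpers.

\begin{definition}[Star direction]
Given $i$, make each $j\ne i$ a helper independently with probability $v_i/3$. Let $u_j=C_{ij}$ for helpers and $u_j=0$ otherwise. The star direction at $i$ is $\Theta=e_iu^\T-ue_i^\T$.
\end{definition}

\begin{algorithm}[!htb]
\caption{Leverage-sampled Curvilinear Gradient Descent (LCGD)}\label{alg:lcgd}
\begin{algorithmic}
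\STATE \textbf{Input:} $X_0\in\St(n,p)$, the constant $L$, an even block size $2\le m\le2p$
\FOR{$t=0,1,2,\dots$}
\STATE With probability $1/m$, let $\Theta$ be a block direction with the weights \eqref{eq:weights}
\STATE Otherwise draw $i\in[n]$ uniformly and evaluate $g_i$; let $\Theta$ be a star direction at $i$ if row $i$ is overloaded, and $\Theta=0$ if it is not
\STATE Take the step of Algorithm \ref{alg:frame} along $\Theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of LCGD]\label{thm:main}
Under Assumptions \ref{asp:grad} and \ref{asp:smooth}, Algorithm \ref{alg:lcgd} has slowdown $\rho=3360\,np/m$. The expected number of helpers over the entire run is at most $4\rho\Delta/L$. For $0<\varepsilon\le L$, the expected cost up to time $T_\varepsilon$ is
\[
\cO\Big(np\,\frac{L\Delta}{\varepsilon^2}\Big)\ \text{plane rotations}\qquad\text{and}\qquad
\cO\Big(\frac{np}{m}\,\frac{L\Delta}{\varepsilon^2}\Big)\ \text{gradient rows}.
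\]
Apart from the gradient evaluations and an $\cO(np)$ initialization, the expected number of arithmetic operations is $\cO(np(p+\log n)L\Delta/\varepsilon^2)$.
\end{theorem}

For ordinary smoothness, this is the operation count of CGD in its low-rank form, apart from the $\log n$ spent on sampling. As in Euclidean coordinate descent, a gain over the full method comes from smoothness along a few rows, whose constant can be much smaller. The next theorem uses only that constant.

\begin{theorem}[Block directions alone]\label{thm:block}
Let Assumption \ref{asp:grad} hold, and let Assumption \ref{asp:smooth} hold with $k=m$. Run Algorithm \ref{alg:frame} with a block direction in every iteration.
\begin{enumerate}
\item With the leverage weights \eqref{eq:weights},
\[
\E T_\varepsilon\le2016\Big(\frac{np}{m^2}\,\frac{L\Delta}{\varepsilon^2}+\frac{n^2}{m^2}\,\frac{\Delta}{L}\Big).
\]
\item With the weights $w_i=v_i$, which require all the norms $|g_i|$, the slowdown is $672\,np/m^2$.
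\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}
Most of the lower bounds use the simplest Procrustes objective,
\begin{equation}\label{eq:proc}
f(X)=\tfrac12\|X-X^*\|^2,\qquad X^*\in\St(n,p),\qquad f(X_0)\le\tfrac12 .
\end{equation}
By Lemma \ref{lem:proc} below, it satisfies both assumptions with $L=1$ and is gradient dominated with $2\lambda=1$. Hence LCGD attains $\E f\le\delta$ with $\cO(np\log(1/\delta))$ plane rotations in expectation, for $0<\delta\le1/2$.

A \emph{block rotation method with meeting probability $q$} works as follows. In each iteration a family of disjoint blocks is drawn. Conditionally on the past, any two given rows lie in a common block with probability at most $q$. The method then applies an arbitrary orthogonal matrix to each block and leaves the other rows alone. It may know $X^*$, keep any memory, and increase $f$.

\begin{theorem}[Uniform blocks]\label{thm:uniform}
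Let $r\ge1$ be an integer with $rp<n$ and $qr\le1$. There is an instance of \eqref{eq:proc} whose solution has largest leverage score $1/r$, and on which every block rotation method with meeting probability $q$ satisfies
\[
\E f(X_T)\ge\tfrac38(1-qr)^T\qquad\text{for all }T .
\]
\end{theorem}

\begin{remark}
For uniform partitions, $q=(m-1)/(n-1)\le1/K$. If $r\le K/2$, then $\Omega((K/r)\log(1/\delta))$ iterations are needed for small $\delta$. This matches the dependence on leverage in \eqref{eq:scgd}. For a single uniform block, $q=m(m-1)/(n(n-1))$. Taking $r=1$ shows that the factor $n^2/m^2$ in \cite{HPT} is optimal for their permutation sampling, even when $p=1$.
\end{remark}

For the last theorem, let $X_0$ consist of the first $p$ columns of $I_n$. A feasible method that accesses $f$ through gradient rows is \emph{zero-respecting} if each row $i>p$ of its iterate stays zero until an evaluation of $g_i$ has returned a nonzero vector. This adapts the notion of \cite{CDHS}. It includes CGD, SCGD and LCGD, because $x_i=g_i=0$ implies $W_i=0$.

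\begin{theorem}[Arbitrary blocks]\label{thm:lower}
Let $n\ge2p$.
\begin{enumerate}
\item There is an instance of \eqref{eq:proc} on which every $X$ obtained from $X_0$ by fewer than $np/(15\log n)$ plane rotations has $f(X)>2^{-9}$.
\item Let $0<\Delta\le10^{-5}L$, and suppose that $N=\lfloor10^{-4}L\Delta/\varepsilon^2\rfloor$ satisfies $1\le N\le n/4$. For every randomized zero-respecting method there is an $f$ that satisfies both assumptions and has initial gap at most $\Delta$, on which the method evaluates at least $nN/8$ gradient rows in expectation before it reaches a point with $\gamma\le\varepsilon^2$.
\end{enumerate}
\end{theorem}

The second part matches Theorem \ref{thm:main} with $m=2p$.

\section{Convergence Analysis}\label{sec:proof}
We begin with a descent inequality for the Cayley step. It holds for rotations of any size, which matters because light rows are turned through large angles.

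\begin{lemma}\label{lem:step}
Let $f(X)\le f(X_0)$. Let $\Theta$ be skew-symmetric with at most $k$ nonzero rows, and let Assumption \ref{asp:smooth} hold for this $k$. For $\eta\in\R$ put $X(\eta)=(I+\frac\eta2\Theta)^{-1}(I-\frac\eta2\Theta)X$. Then
\begin{equation}\label{eq:step}
f(X)-f(X(\eta))\ge\tfrac\eta2\langle W,\Theta\rangle-L\eta^2\|\Theta Z\|^2 .
\end{equation}
Consequently the step $X^+$ of Algorithm \ref{alg:frame} satisfies $f(X^+)\le f(X)$. If $\Theta$ is random and $\E\|\Theta Z\|^2\le\beta\,\E\langle W,\Theta\rangle$ for some $\beta>0$, then
\begin{equation}\label{eq:gain}
f(X)-\E f(X^+)\ge\frac{\E\langle W,\Theta\rangle}{16L\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=(I+\frac\eta2\Theta)^{-1}$. Skew-symmetry gives $\|J\|_\op\le1$, and $J=I-\frac\eta2\Theta J$. Therefore
\[
X(\eta)-X=-\eta J\Theta X=-\eta\Theta X+\tfrac{\eta^2}{2}\Theta J\Theta X .
\]
We have $\langle G,\Theta X\rangle=\frac12\langle W,\Theta\rangle$ and $\langle G,\Theta J\Theta X\rangle=-\langle\Theta G,J\Theta X\rangle\le\|\Theta G\|\|\Theta X\|$. Assumption \ref{asp:smooth} now gives
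\[
f(X(\eta))\le f(X)-\tfrac\eta2\langle W,\Theta\rangle+\tfrac{\eta^2}2\|\Theta G\|\|\Theta X\|+\tfrac{L\eta^2}{2}\|\Theta X\|^2 .
\]
This implies \eqref{eq:step}, because $\|\Theta Z\|^2=\|\Theta X\|^2+\|\Theta G\|^2/L^2$.

The step size of Algorithm \ref{alg:frame} maximizes the right side of \eqref{eq:step}, which vanishes identically if $\Theta Z=0$. Comparing with $\eta=0$ proves monotonicity. Comparing with $\eta=1/(4L\beta)$ and taking expectations proves \eqref{eq:gain}.
\end{proof}

By monotonicity, all iterates stay in the sublevel set where the assumptions apply.

\begin{proof}[Proof of Proposition \ref{prop:rates}]
Summing the defining inequality gives $\sum_t\E\gamma(X_t)\le\rho L\Delta$. Since $\gamma(X_t)>\varepsilon^2$ for $t<T_\varepsilon$, the bound on $\E T_\varepsilon$ follows.

Put $d_t=\E f(X_t)-f^*$. In the convex case, $f(X_t)-f^*\le D\sqrt{\gamma(X_t)}$, so Jensen's inequality gives $d_{t+1}\le d_t-d_t^2/(\rho LD^2)$. Thus $1/d_t$ increases by at least $1/(\rho LD^2)$ in each step, as long as $d_t>0$. In the gradient dominated case, $d_{t+1}\le(1-2\lambda/(\rho L))d_t$.
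\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scgd}]
Two given rows share a block with probability $q=(m-1)/(n-1)\ge1/(2K)$. Three given rows share a block with probability $q'=q(m-2)/(n-2)\le q^2$. Thus $\E\langle W,\hat W\rangle=q\|W\|^2$. Since $W$ has zero diagonal,
\begin{align*}
\E\|\hat WZ\|^2&=\sum_i\Big(q\sum_jW_{ij}^2\omega_j+q'\sum_{j\ne l}W_{ij}W_{il}\langle z_j,z_l\rangle\Big)\\
&=q'\|WZ\|^2+(q-q')\sum_j\omega_j|W_j|^2\le(2q+\mu_t)\,q\|W\|^2 .
\end{align*}
Lemma \ref{lem:step} with $\beta=2q+\mu_t$ gives an expected decrease of at least $\gamma/(8L(2+\mu_t/q))$, which proves \eqref{eq:scgd}.

In Example \ref{ex:bal}, the matrix $U$ is fixed before the partition is drawn. The function $f\circ\varphi^{-1}$ satisfies the same assumptions. At $UX$ it has the same value of $\gamma$, and $Z$ is replaced by $UZ$. Every row of $UZ$ has squared norm at most $2p/n$, so \eqref{eq:scgd} applies with $K\mu_t\le2p/m$.
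\end{proof}

To analyze leverage sampling, we divide $\gamma$ among the rows. Define
\[
R_i=\sum_j\frac{v_i}{v_i+v_j}W_{ij}^2=v_i\sum_j(v_i+v_j)C_{ij}^2 .
\]
Adding the terms $(i,j)$ and $(j,i)$ shows that $\sum_iR_i=\gamma$. The block direction collects the share $R_i$ whenever $w_i$ is comparable to $v_i$.

\begin{lemma}\label{lem:block}
Let Assumption \ref{asp:grad} hold, and let Assumption \ref{asp:smooth} hold with $k=m$. If $\ell_i+p/n\le w_i\le v_i$ for all $i$, then a step along the block direction satisfies
\[
f(X)-\E f(X^+)\ge\frac{m^2}{672\,npL}\sum_i\frac{w_i}{v_i}R_i .
\]
\end{lemma}

\begin{proof}
Put $\alpha=s/\sum_iw_i$ and $\nu=s/n$. Since $2p\le\sum_iw_i\le3p$ and $s\le p$, we have $s/(3p)\le\alpha\le1/2$ and $\nu\le p/n$. Let
\[
Q=\sum_i\frac{w_i}{v_i}R_i=\sum_{i,j}w_i(v_i+v_j)C_{ij}^2 .
\]
The vectors $\xi$ and $\zeta$ are independent, with $\E\xi_i=\alpha w_i$ and $\E\zeta_i=\nu$. Hence $\E\langle W,\Theta\rangle=2\alpha\nu Q$.

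The $i$th row of $\Theta Z$ is $\xi_ia_i+\zeta_ib_i$, where
\[
a_i=\sum_jC_{ij}\zeta_jz_j,\qquad b_i=\sum_jC_{ij}\xi_jz_j .
\]
A sum of $s$ independent copies of a random vector $Y$ has second moment at most $s\E|Y|^2+s^2|\E Y|^2$. Applied to the counts, this gives $\E\xi_i^2\le\frac52\alpha w_i$ and $\E\zeta_i^2\le2\nu$, because $\alpha w_i\le3/2$ and $\nu\le1$. Applied to $a_i$ and $b_i$, together with $\|Z\|_\op^2\le2$, it gives
\begin{align*}
\E|a_i|^2&\le\nu\sum_jC_{ij}^2(\omega_j+2\nu)\le\nu\sum_jC_{ij}^2(v_i+v_j),\\
\E|b_i|^2&\le\alpha\sum_jC_{ij}^2w_j(\omega_j+2\alpha w_j)\le2\alpha\sum_jC_{ij}^2w_jv_j .
\end{align*}
Now $\xi_i$ is independent of $a_i$, and $\zeta_i$ is independent of $b_i$. Summing over $i$,
\[
\E\|\Theta Z\|^2\le2\Big(\tfrac52\alpha\nu Q+4\alpha\nu Q\Big)\le7\,\E\langle W,\Theta\rangle .
\]
By Lemma \ref{lem:step}, the expected decrease is at least $\alpha\nu Q/(56L)$. Finally, $\alpha\nu\ge m^2/(12np)$.
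\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
The second part is Lemma \ref{lem:block} with $w_i=v_i$. For the first part, \eqref{eq:rows} and $w_i\ge p/n$ give
\[
v_i\le3w_i+\frac{2\gamma}{L^2}\le3w_i\Big(1+\frac{n\gamma}{pL^2}\Big).
\]
As long as $\gamma>\varepsilon^2$, Lemma \ref{lem:block} therefore gives an expected decrease of at least
\[
\frac{m^2}{2016\,npL}\Big(\frac1{\varepsilon^2}+\frac{n}{pL^2}\Big)^{-1}.
\]
The decreases are nonnegative and sum to at most $\Delta$. Summing over $t<T_\varepsilon$ proves the claim.
\end{proof}

The star direction collects the share of a single row, whatever its leverage.

\begin{lemma}\label{lem:star}
Under Assumptions \ref{asp:grad} and \ref{asp:smooth}, a step along the star direction at $i$ satisfies $f(X)-\E f(X^+)\ge R_i/(24L)$.
\end{lemma}

\begin{proof}
Let $h=v_i/3$. Then $\E\langle W,\Theta\rangle=2h\sum_jC_{ij}^2(v_i+v_j)=\frac23R_i$. Since $u_i=0$, we have $\|\Theta Z\|^2=|u^\T Z|^2+\omega_i|u|^2$. The helpers are independent, so
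\[
\E\|\Theta Z\|^2\le h\sum_jC_{ij}^2\omega_j+h^2\Big|\sum_jC_{ij}z_j\Big|^2+h\omega_i\sum_jC_{ij}^2
\le h\sum_jC_{ij}^2(\omega_j+2h+\omega_i).
\]
The right side is at most $\E\langle W,\Theta\rangle$. Apply Lemma \ref{lem:step} with $\beta=1$.
\end{proof}

A single star can involve a constant fraction of the rows. The proof of the main theorem shows that the decrease of $f$ pays for these steps.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Slowdown.} Let $\mathcal H$ be the set of overloaded rows at $X_t$. For $i\notin\mathcal H$ we have $v_i=w_i+|g_i|^2/L^2\le5w_i$. A block direction is used with probability $1/m$, and each row is tested for overload with probability at least $1/(2n)$. By Lemmas \ref{lem:block} and \ref{lem:star},
\[
f(X_t)-\E_tf(X_{t+1})\ge\frac{m}{3360\,npL}\sum_{i\notin\mathcal H}R_i+\frac1{48\,nL}\sum_{i\in\mathcal H}R_i\ge\frac{m\,\gamma(X_t)}{3360\,npL},
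\]
where the last inequality uses $m\le2p$.

\textbf{Helpers.} If $i\in\mathcal H$, then $L\sqrt{\ell_i}<|g_i|/2$, so \eqref{eq:rows} gives $|g_i|\le2|W_i|$. Hence
\[
v_i\le\frac{5|g_i|^2}{4L^2}\le\frac{5|W_i|^2}{L^2}.
\]
The conditional expected number of helpers in iteration $t$ is thus at most
\[
\frac1n\sum_{i\in\mathcal H}\frac{nv_i}{3}\le\frac{5\|W\|^2}{3L^2}\le\frac{4\gamma(X_t)}{L^2}.
\]
By Proposition \ref{prop:rates}, the expected total is at most $4\rho\Delta/L$.

\textbf{Cost.} Store the leverage weights in a binary tree of partial sums. Drawing an index or updating a weight then takes $\cO(\log n)$ operations. A block step uses at most $m$ gradient rows, $m(m-1)/2$ plane rotations and $\cO(m^2p+m\log n)$ operations. Excluding helpers, an iteration therefore uses on average at most $2$ gradient rows, $m/2$ plane rotations and $\cO(mp+\log n)$ operations.

A star step is a rotation in the plane spanned by $e_i$ and $u$. With $b\ge1$ helpers it takes at most $2b-1$ plane rotations: align $u$ with a coordinate axis, rotate once, and undo the alignment. The helpers are generated in $\cO(b+1)$ operations by drawing geometric gaps. So each helper adds one gradient row, at most two plane rotations and $\cO(p+\log n)$ operations.

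The event $\{t<T_\varepsilon\}$ is determined before iteration $t$, so these conditional costs may be summed up to $T_\varepsilon$. We have $\E T_\varepsilon\le\rho L\Delta/\varepsilon^2$. For $\varepsilon\le L$, the expected number of helpers is at most four times this bound. Substituting $\rho=3360\,np/m$ gives the three stated costs.
\end{proof}

We turn to the lower bounds.

\begin{lemma}\label{lem:proc}
The objective \eqref{eq:proc} satisfies Assumptions \ref{asp:grad} and \ref{asp:smooth} with $L=1$. Moreover, $\gamma\ge f$ on $\{f\le1/2\}$.
\end{lemma}

\begin{proof}
The gradient is $X-X^*$, whose norm is at most $1$ on this set. Assumption \ref{asp:smooth} holds with equality.

Put $M=X^{*\T}X$ and $S=(M+M^\T)/2$. From $W=XX^{*\T}-X^*X^\T$ we get $\gamma=p-\operatorname{tr}(M^2)\ge p-\|S\|^2$. The matrix $I-S=\frac12(X-X^*)^\T(X-X^*)$ has nonnegative eigenvalues $t_1,\dots,t_p$, which sum to $f(X)\le1/2$. Therefore $\gamma\ge\sum_jt_j(2-t_j)\ge f(X)$.
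\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Choose disjoint sets $S_1,\dots,S_p\subset[n-1]$ of size $r$. Let column $c$ of $X^*$ equal $r^{-1/2}$ on $S_c$ and zero elsewhere. Obtain $X_0$ from $X^*$ by replacing its first column $y$ with $\frac12y+\frac{\sqrt3}2e_n$. Then $X_0\in\St(n,p)$ and $f(X_0)=1/2$. Define
\[
\Psi(X)=\sum_{c=1}^p\sum_{i\notin S_c}X_{ic}^2 ,
\]
so that $f\ge\Psi/2$ and $\Psi(X_0)=3/4$.

Regard each row outside the drawn blocks as a block of its own. An update preserves the squared norm of every column within every block. If a block misses $S_c$, then all its mass in column $c$ still counts in $\Psi$ after the update. Whatever the method does, it follows that
\[
\Psi(X_{t+1})\ge\sum_c\sum_{i\notin S_c}(X_t)_{ic}^2\,\mathbf 1\{\text{the block of $i$ misses }S_c\}.
\]
Each indicator has conditional mean at least $1-qr$. Hence $\E_t\Psi(X_{t+1})\ge(1-qr)\Psi(X_t)$, and the theorem follows by iteration.
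\end{proof}

The second part of Theorem \ref{thm:lower} uses the chain function of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. For $y\in\R^N$, let $\mathrm{prog}_a(y)$ be the largest $j$ with $|y_j|>a$, or $0$ if there is none.

\begin{lemma}[{\cite[Lemma 2]{ACDFSW}}]\label{lem:chain}
For every $N\ge1$ there is a differentiable $F:\R^N\to\R$ with the following properties. We have $F(0)-\inf F\le12N$. The gradient is $152$-Lipschitz, and its coordinates are at most $23$ in absolute value. For every $y$, $\mathrm{prog}_0(\nabla F(y))\le\mathrm{prog}_{1/2}(y)+1$. If $j=\mathrm{prog}_1(y)+1\le N$, then $|\partial_jF(y)|>1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Plane rotations.} We use a volume argument, as Frerix and Bruna \cite{FB} do for square matrices. For $B\in\R^{(n-p)\times p}$ with $\|B\|\le1/2$, let $X^*$ have top block $(I-B^\T B)^{1/2}$ and bottom block $B$. Then $f(X_0)\le\|B\|^2\le1/4$.

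Suppose that for every such $B$, some $M$ plane rotations bring $X_0$ to a point with $f\le2^{-9}$, that is, within distance $1/16$ of $X^*$. Then $M\ge1$. Round the angles to a uniform grid of $101M$ points on the circle. Each rotation changes by at most $1/(16M)$ in Frobenius norm, so the endpoint moves by at most $1/16$.

There are at most $(51n^2M)^M$ rounded sequences. The balls of radius $1/8$ around the bottom blocks of their endpoints cover a ball of radius $1/2$ in dimension $(n-p)p\ge np/2$. Comparing volumes gives
\[
M\log(51n^2M)\ge np\log2 .
\]
If $M\le n^2$, the logarithm on the left is at most $10\log n$, so $M\ge np/(15\log n)$. If $M>n^2$, the same bound is immediate.

\textbf{Gradient rows.} Let $\sigma:[N]\to\{p+1,\dots,n\}$ be a uniformly random injection. Put $\delta=304\varepsilon/L$ and
\[
f(X)=\frac{L\delta^2}{152}F(y),\qquad y_j=X_{\sigma(j),1}/\delta .
\]
We have $N\delta^2\le10\Delta/L\le10^{-4}$. By Lemma \ref{lem:chain}, $f$ is $L$-smooth and its initial gap is at most $\Delta$. Its gradient has a single nonzero column $g$, with $|g|\le23\sqrt NL\delta/152\le L$. Thus both assumptions hold.

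Let $x$ be the first column of $X$. Then $W=gx^\T-xg^\T$, so $\gamma=|g-\langle g,x\rangle x|^2$. Suppose that $y_N=0$, and let $j=\mathrm{prog}_1(y)+1\le N$. In coordinate $\sigma(j)$, the entry of $x$ is at most $\delta$ in absolute value, while that of $g$ exceeds $L\delta/152$. Hence
\[
\sqrt\gamma>\frac{L\delta}{152}\big(1-23\sqrt N\delta\big)\ge\frac{L\delta}{304}=\varepsilon .
\]
The method must therefore make row $\sigma(N)$ nonzero.

Call a row discovered once it has returned a nonzero gradient. If the discovered rows are $\sigma(1),\dots,\sigma(j)$, then $y_{j+1}=\dots=y_N=0$. By Lemma \ref{lem:chain}, the only other row that can return a nonzero gradient is $\sigma(j+1)$. So the rows are discovered in order, in stages $j=0,\dots,N-1$.

Condition on $\sigma(1),\dots,\sigma(j)$ and on the internal randomness of the method. All answers are then determined until row $\sigma(j+1)$ is evaluated during stage $j$. That row is uniform among $n-p-j\ge n/4$ candidates, so the stage takes at least $n/8$ evaluations in expectation. Summing over the stages gives $nN/8$ on average over $\sigma$, and hence for some $\sigma$.
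\end{proof}

\section{Consequences for Two Test Problems}\label{sec:test}
We report no new experiments. This section records what the theorems say about the problems tested in \cite{JST}.

\subsection{Linear Eigenvalue Problem}
Let $f(X)=-\frac12\operatorname{tr}(X^\T AX)$, where $A$ is the Gram matrix of a square standard Gaussian matrix. Both assumptions hold with $L=\|A\|_\op$. The leading eigenspace is uniformly distributed, so each of its leverage scores has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution. The largest is $\cO((p+\log n)/n)$ with high probability.

By \eqref{eq:rows} and Theorem \ref{thm:scgd}, SCGD then loses only a factor $\cO(1+(p+\log n)/m)$ in a neighborhood of the solution set. The proof also shows that the step size $1/(4L(2q+\mu_t))$ achieves \eqref{eq:scgd}. This step size is of order $K/L$ when $m\ge p+\log n$. That is consistent with the larger step used in \cite{JST}, where $p=10$ and $m\approx300$. For plain SCGD this conclusion is local, since we do not show that the whole trajectory has small leverage scores.

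\subsection{Orthogonal Procrustes Problem}
Let $f(X)=\frac12\|A(X-X^*)\|^2$, and let $a_1,\dots,a_n$ be the columns of $A$. Assumption \ref{asp:grad} and Assumption \ref{asp:smooth} with $k=2$ hold for
\[
L=\max\Big\{2\max_i|a_i|^2,\ \|A\|_\op\sqrt{2\Delta}\Big\},
\]
whereas the full Euclidean smoothness constant is $\|A\|_\op^2$. Take $A$ square with independent entries uniform on $(0,1)$. Then $\max_i|a_i|^2\le n$, while $\|A\|_\op^2$ is of order $n^2$ with high probability.

For $\Delta=\cO(1)$ and small $\varepsilon$, Theorem \ref{thm:block} with $m=2$ uses $\cO(n^2p\Delta/\varepsilon^2)$ gradient rows. The corresponding guarantee for CGD is $\cO(n^3\Delta/\varepsilon^2)$. On this problem, leverage sampling thus improves the bound for the full gradient method by a factor of order $n/p$.

\section{Conclusion}\label{sec:con}
The cost of block splitting on the Stiefel manifold is set by the leverage scores. Uniform blocks work well when these scores are even, and no update rule can make up for uniform sampling when the solution is concentrated on a few rows. Balancing the rows or sampling them by leverage replaces $n^2$ by $np$ for every smooth objective.

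Two gaps remain. The lower bound on plane rotations holds at constant accuracy and loses a factor $\log n$. The lower bound on gradient rows is restricted to zero-respecting methods, and it does not show that blocks of size $m\ll p$ need the extra factor $p/m$. It would also be useful to know whether the second term in Theorem \ref{thm:block}(1) can be removed using only smoothness along $m$ rows and sampled gradient rows.

\end{document}
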